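# Semi-supervised Active Regression with an Untrusted Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who inherits labelled data rarely knows whether it is representative. Devvrit, Rajaraman and Awasthi showed that, however biased it is, $O(\mathsf R_X/\epsilon)$ further label queries suffice to find $\widehat\beta\in\mathbb R^d$ with
$$\|X\widehat\beta-Y\|_2^2\le(1+\epsilon)\min_{\beta}\|X\beta-Y\|_2^2. \tag{1}$$
Here the reduced rank $\mathsf R_X$ is the trace of the hat matrix $H$ of the unlabelled points. This bound barely improves when the inherited labels are a large random sample. We ask whether a learner can profit from such a sample *without assuming that it is random*.

We give an algorithm that achieves (1) with $O(\mathsf R_X/\epsilon)$ queries on every input, and that stops after $O(\mathsf V+\|H\|_F/\epsilon)$ queries when the sample is in fact unbiased. The parameter $\mathsf V$ is a fractional hitting number of influential sets of rows. We assume nothing about the labels. For Gaussian features, the bound drops from $d/\epsilon$ to $(\sqrt d+\log(1/\epsilon))/\epsilon$. We prove that the first term is necessary on every dataset, and that the second, restricted to eigenvalues above the scale $\epsilon$, is necessary up to a logarithmic factor on every incoherent dataset.

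## 1 Introduction

Labels left over from an earlier study may be a fair sample of a dataset. They may also have been selected in a way that depends on their values. A learner who trusts them can fit a model for free, at the risk of a large error. A learner who distrusts them has to buy new labels.

Devvrit, Rajaraman and Awasthi [10] formalized the second approach as *semi-supervised active regression*. The dataset has an unlabelled part $X_1$, whose labels can be queried, and a labelled part $X_2$, which may be arbitrarily biased or may encode a regularizer. Their algorithm makes $O(\mathsf R_X/\epsilon)$ queries, where
$$\mathsf R_X=\mathsf{Tr}(H),\qquad H=X_1(X_1^TX_1+X_2^TX_2)^{-1}X_1^T .$$

The reduced rank does not register whether the labelled data is actually biased. Suppose a uniformly random one percent of a huge dataset has been labelled. These labels already determine an accurate solution. Yet the reduced rank is about $0.99d$, nearly what it would be with no labels. This raises the question we study:

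> *If a learner must be correct however the labelled sample was chosen, how many queries does it need when the sample happens to be unbiased?*

Our answer uses two parameters. The *guard number* $\mathsf V_\epsilon$ is the least total weight that can be placed on the rows so that every set $T$ with $\|H_T\|>\epsilon$ receives weight at least $1$. The *reduced Frobenius norm* $\mathsf F_\epsilon\le\sqrt{\mathsf R_X}$ is the Frobenius norm of $H$ after discarding eigenvalues of size at most $\epsilon$. Our main result, Theorem 1, is that
$$O\big(\mathsf V_{\epsilon/C}+\mathsf F_{\epsilon/C}/\epsilon\big)$$
queries suffice, for an absolute constant $C$. The algorithm keeps the $O(\mathsf R_X/\epsilon)$ guarantee on all inputs. Up to a constant factor, the sample only has to be as large as the usual analysis requires of a trusted one.

**A square-root saving for linear and ridge regression.** For features with bounded fourth moments, the guard number does not depend on the dimension. The bounds $d/\epsilon$ for linear regression [5] and $\mathsf{sd}_\lambda/\epsilon$ for ridge regression [10] then become $\sqrt d/\epsilon$ and $\sqrt{\mathsf{sd}_\lambda}/\epsilon$, plus a dimension-free term. Here $\mathsf{sd}_\lambda$ is the statistical dimension.

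**Lower bounds.** Every dataset requires $\mathsf V_{4\epsilon}/2$ queries (Theorem 2). Every incoherent dataset requires $\widetilde\Omega(\mathsf F_{C\epsilon}/\epsilon)$ queries (Theorem 3). For Gaussian features this settles the complexity at $\widetilde\Theta(\sqrt d/\epsilon)$. For arbitrary features we obtain a criterion, up to constant rescalings of $\epsilon$: far fewer than $\mathsf R_X/\epsilon$ queries suffice exactly when the guard number is far below $\mathsf R_X/\epsilon$ (Corollary 1).

**Techniques.** The obvious plan is to fit least squares on the sample and test the result. With arbitrary labels this fails: even the exact optimum is useless as an untrusted hint (Proposition 1). We instead compute a Huber fit whose thresholds come from the guard. Its clipped residuals are bounded, so two batches of queries can test them. The guard ensures that the part removed by clipping cannot move the optimum far.

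Section 2 defines the model and Section 3 introduces the parameters. Section 4 presents the algorithm, Section 5 the lower bounds, and Section 6 the remaining gaps. Proofs not given in the text are in the appendices.

### 1.1 Related Work

Independent leverage score sampling solves active regression with $O(d\log d+d/\epsilon)$ labels (see [9]), and Chen and Price [5] obtained the optimal $O(d/\epsilon)$. The dimension was replaced by the reduced rank in [10], and by a constraint-dependent effective dimension in [13]. None of these bounds adapts to the quality of previously labelled data.

It is known that testing a linear model can take only $\sqrt d$ samples [25, 11]. The closest result is by Kong and Valiant [16]. They estimate the unexplained variance from $O(\sqrt d)$ samples, assuming known covariance and bounded joint fourth moments of features and labels. We allow arbitrary features and labels, and we require error relative to the optimal loss.

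Gaps between learning and checking also appear in active testing [2], PAC verification [14, 20], and Gaussian estimation with advice [3]. Our pattern of testing a candidate and otherwise learning from scratch is standard in work on advice. Influential sets of rows are a classical regression diagnostic [6], and [19, 12] audit them when all labels are known. We credit individual proof ideas where they are used.

## 2 Preliminaries

The matrix $X=\begin{bmatrix}X_1\\X_2\end{bmatrix}$ has full column rank $d$, and $X_2$ may be empty. The rows of $X_1$ are indexed by $[n]$. The labels $Y=(Y_1,Y_2)$ are arbitrary, and $0<\epsilon<1$. The learner knows $X$ and $Y_2$ and can query entries of $Y_1$. Ridge regression is the case $X_2=\sqrt\lambda I$, $Y_2=0$, in which $\mathsf R_X=\mathsf{sd}_\lambda$.

After a change of coordinates, $X=U$ has orthonormal columns, with blocks $U_1,U_2$ and rows $u_i$. Then $H=U_1U_1^T$, and the leverage scores are $\tau_i=\|u_i\|^2$. Unmarked norms are Euclidean or spectral. For $T\subseteq[n]$, we write $H_T$ for the principal submatrix and $v(T)=\sum_{i\in T}v_i$. The quantity
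$$\|H_T\|=\max_{\|\Delta\|=1}\sum_{i\in T}\langle u_i,\Delta\rangle^2$$
is subadditive in $T$ and is at most $\tau(T)$.

The optimum is $\beta^*=U^TY$, with loss $\mathsf{OPT}$. A vector $\beta$ with residual $r=Y-U\beta$ has excess loss $\|\beta-\beta^*\|^2=\|U^Tr\|^2$. It therefore satisfies (1) whenever
$$\|U^Tr\|^2\le\tfrac{\epsilon}{2}\|r\|^2. \tag{2}$$

**The untrusted sample.** The learner also receives a set $L\subseteq[n]$ with its labels, and nominal sampling rates $\pi_i\in(0,1/2]$. The sample is *unbiased* if, after $Y$ is fixed, each $i$ joins $L$ independently with probability $\pi_i$. We assume throughout that
$$C_0\,\tau_i\big(\ln(2d)+1/\epsilon\big)\le\pi_i\qquad(i\in[n]) \tag{A}$$
for a sufficiently large absolute constant $C_0$. This is the usual condition under which reweighted least squares on a trusted sample succeeds. Remark 2 treats smaller samples. Simply moving an unbiased $L$ into $X_2$ leaves an expected reduced rank of $\sum_i(1-\pi_i)\tau_i\ge\mathsf R_X/2$.

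**Definition 1.** An algorithm is *safe* if, for every $Y$ and every $L$, it satisfies (1) with probability at least $0.9$. The *unbiased query complexity* $\mathsf Q_\epsilon$ of $(X,\pi)$ is the least $m$ for which some safe algorithm has the following property. For every $Y$, it makes at most $m$ queries with probability at least $0.9$ over its coins and an unbiased $L$.

We fix $C=10^4$ and $\gamma=\epsilon/C$. Constants are not optimized. Our fallback is the main result of [10].

**Fact 1 ([10]).** A polynomial time algorithm, which ignores $L$, makes $O(\mathsf R_X/\epsilon)$ queries in expectation and satisfies (1) with probability at least $0.95$.

To raise the success probability from $2/3$ to $0.95$, run a constant number of copies at accuracy $\epsilon/9$ and keep the output with the smallest median distance to the others.

## 3 Motivating the parameters $\mathsf V_\epsilon$ and $\mathsf F_\epsilon$

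A biased sample can hide two kinds of discrepancy. The first is concentrated. If $\|H_T\|>\epsilon$, a large change to the labels in $T$ invalidates any given answer. A safe learner must inspect every such set.

**Definition 2.** An *$\epsilon$-guard* is a vector $v\in\mathbb R_{\ge0}^n$ such that $v(T)\ge1$ whenever $\|H_T\|>\epsilon$. The *guard number* $\mathsf V_\epsilon$ is the least mass $\|v\|_1$ of an $\epsilon$-guard.

This is a regression analogue of randomized certificate complexity [1]. Since $\tau/\epsilon$ is a guard, $\mathsf V_\epsilon\le\mathsf R_X/\epsilon$. Two examples show the possible range.

* Let $X_2$ be empty and let $X_1$ contain $k\ge1/\epsilon$ copies of each basis vector. Any $\lfloor\epsilon k\rfloor+1$ copies of one vector must receive weight at least $1$. Hence $\mathsf V_\epsilon\ge d/(2\epsilon)$.
* Suppose the rows of $X_1$ satisfy $\frac1n\sum_i\langle x_i,\beta\rangle^4\le\kappa\big(\frac1n\sum_i\langle x_i,\beta\rangle^2\big)^2$ for all $\beta$. Cauchy–Schwarz gives $\|H_T\|\le\sqrt{\kappa|T|/n}$ for any $X_2$. The uniform vector of mass $\kappa/\epsilon^2$ is then a guard.

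The second kind of discrepancy is diffuse: a weak linear signal spread over all the unlabelled points. The cost of learning such a signal is governed by the trace of $H$. The cost of detecting it turns out to be governed by the Frobenius norm.

**Definition 3.** Let $G^{(\epsilon)}$ be $H$ with all eigenvalues of size at most $\epsilon$ set to zero. Define $\mathsf F_\epsilon=\|G^{(\epsilon)}\|_F$.

Since $0\preceq H\preceq I$, we have $\mathsf F_\epsilon^2\le\|H\|\,\mathsf R_X\le\min\{\mathsf R_X,\mathsf R_X^2\}$.

One might now try to test the least squares fit directly. The next result shows that on large datasets even a perfect fit does not help.

**Proposition 1.** *Suppose $X_1$ contains $10m$ disjoint sets of rows, each of rank $d$, where $m\ge1$. Consider an algorithm that receives a hint $\widetilde\beta$ in place of $L$. Suppose it satisfies (1) with probability at least $0.9$ for every $Y$ and every hint, and makes at most $m$ queries with probability at least $0.9$ whenever $\widetilde\beta=\beta^*$. Then, with the constant hint $0$, it satisfies (1) within $m$ queries with probability at least $0.7$ for every $Y$.*

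*Proof.* Fix $Y$ and the hint $0$. One of the sets, say $T$, is touched by the first $m$ queries with probability at most $0.1$. Since $T$ has rank $d$, we can change $Y$ on $T$ to obtain $Y'$ with $X^TY'=0$. The hint is exact for $Y'$, so on $Y'$ the algorithm stops within $m$ queries with probability at least $0.9$. With shared coins, the two runs agree until $T$ is queried. So on $Y$ it stops within $m$ queries with probability at least $0.8$, and it fails with probability at most $0.1$. ∎

The obstruction is that a few huge labels can make any vector optimal. A useful hint must be insensitive to them.

## 4 Algorithm

Given a $\gamma$-guard $v$, put $w_i=\min\{v_i,\tau_i/\gamma\}$ for $i\in[n]$, and put $w_i=\infty$ on the rows of $X_2$. Let $[x]_i$ denote $x$ clipped to $[-\sqrt{w_i},\sqrt{w_i}]$. For $\beta$ with residual $r$ and a scale $\sigma>0$, the *clipped residual* is
$$\psi(\beta,\sigma)_i=[r_i/\sigma]_i .$$
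If $U_2\beta=Y_2$, we also allow $\sigma=0$. In that case $\psi_i=\sqrt{w_i}\,\mathsf{sgn}(r_i)$ on $[n]$, with $\mathsf{sgn}(0)=0$, and $\psi_i=0$ on $X_2$.

Let $a\ge0$ be row weights equal to $1$ on $X_2$, and write $\|z\|_a^2=\sum_ia_iz_i^2$. An *$a$-fit at scale $\sigma>0$* is a minimizer of the Huber loss
$$\sum_ia_i\,\rho_i\big((Y_i-\langle u_i,\beta\rangle)/\sigma\big),\qquad \rho_i(x)=\int_0^x[s]_i\,ds .$$
Let $N_a(\sigma)=\|\psi(\beta,\sigma)\|_a$ for an $a$-fit $\beta$. By Lemma 5 in Appendix B, $N_a$ is well defined, continuous and nonincreasing, and it tends to $0$ as $\sigma\to\infty$.

We split the sample in two. Let $\pi_i'=1-\sqrt{1-\pi_i}$. For $i\in L$, draw two independent Bernoulli$(\pi'_i)$ bits $\xi_i,\xi_i'$ conditioned on not both being zero. For $i\notin L$, set both to zero. Put $a_i=\xi_i/\pi_i'$ and $b_i=\xi'_i/\pi'_i$. If $L$ is unbiased, all $2n$ bits are independent and $\mathbb Ea_i=\mathbb Eb_i=1$.

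> **Algorithm 1: Fit, audit, fall back**
>
> **Input:** $X$, $Y_2$, the labelled sample $L$, rates $\pi$, accuracy $\epsilon$, and a $\gamma$-guard $v$.
>
> 1. If $\|H\|\le\gamma$, return the least squares fit to $(X_2,Y_2)$.
> 2. Compute $w$, $a$ and $b$.
> 3. If $N_a(\sigma)=2$ for some $\sigma>0$, choose such a $\sigma$ without using $b$, and let $\beta$ be a $b$-fit at that scale.
> 4. Otherwise set $\sigma=0$, and let $\beta$ minimize $\sum_{i\in[n]}b_i\sqrt{w_i}\,|Y_i-\langle u_i,\beta\rangle|$ subject to $U_2\beta=Y_2$.
> 5. If Algorithm 2 accepts $(\beta,\sigma)$, return $\beta$. Otherwise run the algorithm of Fact 1.

Step 3 is a version of Huber's joint estimation of location and scale [15] (see also [23]). The scale can be found by minimizing the jointly convex function $\sigma\sum_ia_i\rho_i(r_i/\sigma)+2\sigma$. Step 4 is feasible because there $N_a<2$ everywhere, so $Y_2$ is within $2\sigma$ of the range of $U_2$ for every $\sigma>0$. In running time claims we treat convex programs as exactly solvable.

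**Theorem 1.** *Given any $\gamma$-guard $v$, Algorithm 1 runs in polynomial time and has the following properties.*

1. *It is safe, and it makes $O(\mathsf R_X/\epsilon)$ queries in expectation for every $Y$ and $L$.*
2. *For every $Y$, if $L$ is unbiased, then with probability at least $0.9$ it stops after $O(\|v\|_1+\mathsf F_\gamma/\epsilon)$ queries, made in at most two batches.*

*In particular, $\mathsf Q_\epsilon=O(\mathsf V_\gamma+\mathsf F_\gamma/\epsilon)$.*

Step 5 uses $L$ only through the pair $(\beta,\sigma)$. Part 1 therefore holds even if the labels reported for $L$ are false.

### 4.1 Clipped residuals certify accuracy

The guard controls every set of rows, in proportion to its weight.

**Lemma 1.** *For every $T\subseteq[n]$, $\|H_T\|\le\gamma(1+2w(T))$.*

This plays the role that resilience plays in robust estimation [22]. If $\|\psi\|$ is bounded, the clipped rows have bounded weight, so their influence is $O(\gamma)$.

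**Definition 4.** Let $\psi=\psi(\beta,\sigma)$. The pair $(\beta,\sigma)$ is

* a *strong certificate* if $\|\psi\|\le5$ and, when $\sigma>0$, also $\|\psi\|\ge1/2$ and $\|U^T\psi\|\le\sqrt\gamma$;
* a *weak certificate* if $\|\psi\|\le6$ and, when $\sigma>0$, also $\|\psi\|\ge1/4$ and $\|U^T\psi\|\le14\sqrt\gamma$.

**Lemma 2.** *If $(\beta,\sigma)$ is a weak certificate, then $\beta$ satisfies (1).*

### 4.2 Auditing a certificate with two batches of queries

Write $G=G^{(\gamma)}$ and $F=\mathsf F_\gamma$. After step 1 we have $F\ge\|H\|>\gamma$. Let $\Pi$ project onto the eigenvectors of $U_1^TU_1$ with eigenvalue above $\gamma$, so that $G=U_1\Pi U_1^T$. Let $\psi_1,\psi_2$ be the two blocks of $\psi$. The vector $g_2=U_2^T\psi_2$ is known without queries. Our target is $\|g\|^2$, where
$$g=g_2+\Pi U_1^T\psi_1 .$$

The first batch gives an unbiased estimate $\widehat g$, which may be much longer than $g$. The second batch estimates the single number $\langle\widehat g,g\rangle$ by importance sampling. Resampling according to the squared entries of an intermediate estimate also appears in classical algorithms for Forrelation [4]. Here the guard is what controls the variance of the first batch.

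> **Algorithm 2: Audit**
>
> **Input:** a pair $(\beta,\sigma)$, with $\psi=\psi(\beta,\sigma)$ and $K=10^6$.
>
> 1. Query each $i\in[n]$ independently with probability $p_i=\min\{1,\ K(w_i+\|Ge_i\|^2/(\gamma F))\}$. Call the queried set $S$.
> 2. Let $\widehat N=\|\psi_2\|^2+\sum_{i\in S}\psi_i^2/p_i$. Reject if $\widehat N>30$. Otherwise, accept if $\sigma=0$.
> 3. Let $\widehat g=g_2+\sum_{i\in S}\psi_i\Pi u_i/p_i$ and $f=U_1\Pi\widehat g$.
> 4. Query $t=\lceil KF/\gamma\rceil$ independent indices $j_1,\dots,j_t$ with $\Pr(j_k=j)=f_j^2/\|f\|^2$. Set
> $$Z=\langle\widehat g,g_2\rangle+\frac{\|f\|^2}{t}\sum_{k=1}^t\frac{\psi_{j_k}}{f_{j_k}} .$$
> If $f=0$, omit these queries and the second term.
> 5. Accept if $\widehat N\ge1/8$ and $Z\le50\gamma$. Otherwise reject.

**Lemma 3.** *Algorithm 2 makes $O(w([n])+F/\gamma)$ queries in expectation. It accepts any strong certificate with probability at least $0.99$. It rejects any pair that is not a weak certificate with probability at least $0.99$.*

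### 4.3 An unbiased sample yields a strong certificate

The clipped residual of the Huber fit to the whole dataset satisfies $U^T\psi=0$. By Lemma 1, the Huber loss has constant curvature around that fit. An unbiased sample inherits this curvature, so its own fit is nearby. Splitting the sample lets us use this argument at one scale at a time.

**Lemma 4.** *For every $Y$, if $L$ is unbiased, then steps 2–4 of Algorithm 1 produce a strong certificate with probability at least $0.97$.*

*Proof of Theorem 1.* If step 1 applies, then $U^Tr=U_1^Tr_1$. Hence $\|U^Tr\|^2\le\gamma\|r\|^2$, and (2) holds with no queries.

Otherwise, condition on $(\beta,\sigma)$. By Lemmas 2 and 3, an inaccurate $\beta$ is accepted with probability at most $0.01$. The fallback fails with probability at most $0.05$, so the algorithm is safe. The query bound in part 1 follows from $w([n])\le\mathsf R_X/\gamma$ and $F\le\mathsf R_X$.

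If $L$ is unbiased, Lemmas 3 and 4 show that the audit accepts with probability at least $0.96$. By Markov's inequality, it exceeds $100$ times its expected query bound with probability at most $0.01$. Since $w\le v$ on $[n]$, part 2 follows. ∎

**Remark 1 (Finding a guard).** A guard depends only on $X$ and costs no labels. Under a moment bound, the uniform vector is a guard. In general, one can use the following semidefinite program, adapted from the sparse PCA relaxation of [7]:
$$\min_{v\ge0,\ M=M^T}\|v\|_1\quad\text{subject to}\quad H\preceq\tfrac\gamma2I+M,\qquad |M_{ij}|\le\tfrac\gamma2\sqrt{v_iv_j}\ \text{ for all } i,j .$$
By Cauchy–Schwarz, a feasible $v$ satisfies $\|H_T\|\le\frac\gamma2(1+v(T))$, so it is a $\gamma$-guard. Taking $M=H$ and $v=2\tau/\gamma$ shows that the optimum is at most $2\mathsf R_X/\gamma$.

**Remark 2 (Smaller samples).** Suppose (A) fails, and let $\pi^*_i$ be its left side. Query the rows with $\pi_i^*>1/2$ and move them to $X_2$. Query each other $i\notin L$ with probability $(\pi_i^*-\pi_i)_+/(1-\pi_i)$ and add it to $L$. An unbiased sample stays unbiased and now satisfies (A). For such a sample, the second step costs $\sum_i(\pi_i^*-\pi_i)_+$ queries in expectation, summed over the remaining rows.

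## 5 Lower bounds

Both lower bounds allow fully adaptive algorithms, and both hold when the labels in $L$ are guaranteed to be correct.

**Theorem 2.** *For every dataset, $\mathsf Q_\epsilon\ge\mathsf V_{4\epsilon}/2$.*

The proof shows that twice the query probabilities of a safe algorithm form a guard. It applies to each label vector separately, so no choice of $Y$ avoids this cost.

**Corollary 1.** *For every dataset,*
$$\tfrac12\mathsf V_{4\epsilon}\ \le\ \mathsf Q_\epsilon\ \le\ O\Big(\sqrt{\mathsf V_\gamma\cdot\mathsf R_X/\epsilon}\Big).$$

*Proof.* The lower bound is Theorem 2. For the upper bound we may assume $\|H\|>\gamma$, so $\mathsf V_\gamma\ge1$. Lemma 1 with $T=[n]$ gives $\|H\|\le3\gamma\mathsf V_\gamma$, and hence $\mathsf F_\gamma^2\le3\gamma\mathsf V_\gamma\mathsf R_X$. Also $\mathsf V_\gamma\le\mathsf R_X/\gamma$. Now apply Theorem 1. ∎

For $\mu\ge1$, call a matrix $G$ *$\mu$-incoherent* if some positive probability vector $q$ satisfies $|G_{ij}|\le\mu\|G\|_F\sqrt{q_iq_j}$ for all $i\ne j$. For uniform $q$, this says that no off-diagonal entry exceeds $\mu$ times the root mean square entry.

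**Theorem 3.** *If $G^{(C\epsilon)}$ is $\mu$-incoherent, then*
$$\mathsf Q_\epsilon\ge\frac{\mathsf F_{C\epsilon}}{100\,C\mu\,\epsilon\sqrt{\ln(2n)}} .$$

In the hard instance, the sample contains pure noise while the other points carry a weak random linear signal.

Incoherence also makes the upper bound efficient. Suppose $G^{(\gamma/4)}$ is $\mu$-incoherent. Condition (A) gives $\tau_i\le\gamma/4$. So the off-diagonal part of $G^{(\gamma/4)}$ is a feasible $M$ in Remark 1, with $v=2\mu\mathsf F_{\gamma/4}\,q/\gamma$. The whole procedure then runs in polynomial time and makes $O(\mu\mathsf F_{\gamma/4}/\epsilon)$ queries on unbiased samples.

The next result shows that the Frobenius term is needed even when the guard number is dimension-free.

**Corollary 2.** *Let $\epsilon<1/C$.*

1. *Let $X_2$ be empty, let $X_1$ have independent $\mathcal N(0,I_d)$ rows, and let $d\ge\ln n$. With probability $1-O(1/n)$ over $X$, every $\pi$ satisfying (A) has*
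$$\Omega\Big(\frac{\sqrt d}{\epsilon\log n}\Big)\le\mathsf Q_\epsilon\le O\Big(\frac{\sqrt d+\log(1/\epsilon)}{\epsilon}\Big).$$
2. *For any $h_1,\dots,h_d\in(0,1]$, there is an instance satisfying (A) in which these are the nonzero eigenvalues of $H$, $\mathsf V_\gamma=O(1/\epsilon^2)$, and $\mathsf Q_\epsilon=\Omega\big(\mathsf F_{C\epsilon}/(\epsilon\log(d/\epsilon))\big)$. If all $h_j<1$, it can be taken to be a ridge regression instance.*

## 6 Conclusion

An unbiased sample can be exploited without being trusted. The trace of the hat matrix is then replaced by its Frobenius norm, plus an unavoidable cost for inspecting influential sets.

Our bounds match, up to constant rescalings of $\epsilon$, when the guard number dominates. On incoherent datasets they match up to additional logarithmic factors. For coherent datasets with a small guard number, we have not determined where $\mathsf Q_\epsilon$ lies between the bounds of Theorems 1 and 2. We also do not know how well the optimal guard can be approximated in polynomial time on arbitrary datasets.

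## Appendix - A

Put $\eta=2C/C_0$, which is as small an absolute constant as we wish. Since $\pi_i'\ge\pi_i/2$, condition (A) gives, for $i\in[n]$,
$$\tau_i\le\frac{\tau_i}{\pi_i'}\le\min\Big\{\eta\gamma,\ \frac{\eta}{\ln(2d)}\Big\},\qquad\frac{w_i}{\pi'_i}\le\eta. \tag{3}$$

### Clipped residuals certify accuracy (Lemmas 1 and 2)

*Proof of Lemma 1.* Let $T'=\{i\in T:w_i=v_i\}$. The remaining rows satisfy
$$\|H_{T\setminus T'}\|\le\tau(T\setminus T')=\gamma\, w(T\setminus T').$$
Partition $T'$ into singletons, and repeatedly merge two parts that both have $v$-weight below $1/2$. At the end, at most one part has weight below $1/2$, so there are at most $1+2w(T')$ parts. Each part is a singleton or has weight below $1$. By (3) or by Definition 2, its submatrix has norm at most $\gamma$. Subadditivity completes the proof. ∎

*Proof of Lemma 2.* Let $T=\{i\in[n]:|r_i|>\sigma\sqrt{w_i}\}$. On $T$ we have $\psi_i^2=w_i$, so $w(T)\le36$ and $\|H_T\|\le73\gamma$. The vector $r-\sigma\psi$ is supported on $T$. Both it and $\sigma\psi$ are bounded entrywise in absolute value by $|r|$. In particular, $\sigma\le4\|r\|$. Hence
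$$\|U^Tr\|\le\sigma\|U^T\psi\|+\sqrt{73\gamma}\,\|r\|\le65\sqrt\gamma\,\|r\| .$$
This also covers $\sigma=0$. Since $65^2\gamma\le\epsilon/2$, inequality (2) holds. ∎

### Analysis of the audit (Lemma 3)

The query bound follows from $\sum_i\|Ge_i\|^2=F^2$. If $p_i=0$, then $w_i=0$ and $\psi_i=0$. So $\widehat N$ and $\widehat g$ are unbiased for $\|\psi\|^2$ and $g$. Rows with $w_i=0$ are omitted from the sums below.

**The norm test.** Let $x=\|\psi\|^2$. Since $\psi_i^2\le w_i$,
$$\mathrm{Var}(\widehat N)=\sum_{i\in[n]}(1/p_i-1)\psi_i^4\le x/K .$$
Chebyshev's inequality gives the following bounds.

* If $x\le25$, then $\Pr(\widehat N>30)\le1/K$.
* If $x>36$, then $x-30\ge x/6$, so $\Pr(\widehat N\le30)\le1/K$.
* If $x\ge1/4$, then $x-1/8\ge x/2$, so $\Pr(\widehat N<1/8)\le16/K$.
* If $x<1/16$, then $\Pr(\widehat N\ge1/8)\le16/K$.

This settles the case $\sigma=0$ and all the conditions on $\|\psi\|$. From now on, assume $\sigma>0$ and $\|\psi\|\le6$.

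**The first batch.** We have $\mathbb E[Z\mid S]=\langle\widehat g,g_2\rangle+\langle f,\psi_1\rangle=\langle\widehat g,g\rangle$. Hence $\mathbb EZ=\|g\|^2$. For $0\le s\le1$, let $T_s=\{i\in[n]:\psi_i^2>sw_i\}$. Then $\int_0^1w(T_s)\,ds=\|\psi_1\|^2\le36$. By Lemma 1,
$$\mathrm{Var}\langle\widehat g,g\rangle\le\frac1K\sum_{i\in[n]}\frac{\psi_i^2}{w_i}\langle u_i,\Pi g\rangle^2\le\frac{\|g\|^2}K\int_0^1\|H_{T_s}\|\,ds\le\frac{73\gamma\|g\|^2}K .$$

**The second batch.** We have $\mathrm{Var}(Z\mid S)\le\|f\|^2\|\psi\|^2/t$. Since $U_1\Pi u_i=Ge_i$ and $\|G\|\le F$,
$$\mathbb E\|f\|^2=\|U_1\Pi g\|^2+\sum_{i\in[n]}(1/p_i-1)\psi_i^2\|Ge_i\|^2\le F\|g\|^2+\frac{36\gamma F}K .$$
The law of total variance and $t\ge KF/\gamma$ now give
$$\mathrm{Var}(Z)\le\frac{110\,\gamma\,(\|g\|^2+\gamma)}K .$$

**The decision.** By the choice of $\Pi$, $\|g-U^T\psi\|\le\sqrt\gamma\,\|\psi\|$. A strong certificate therefore has $\|g\|^2\le36\gamma$. A pair with $\|U^T\psi\|>14\sqrt\gamma$ has $\|g\|^2>64\gamma$. In either case, Chebyshev's inequality shows that $Z$ falls on the wrong side of $50\gamma$ with probability at most $110\cdot65/(14^2K)<40/K$. The error probabilities sum to less than $0.01$. ∎

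### An unbiased sample yields a strong certificate (Lemma 4)

Write $N=N_{\mathbf 1}$, where $\mathbf 1$ gives every row weight one. We use Lemmas 5 and 6 from Appendix B.

**Claim 1.** *Fix $\sigma>0$ with $N(\sigma)\le4$, and let $\beta^\circ$ be a $\mathbf 1$-fit at scale $\sigma$. With probability at least $0.99$, every $a$-fit $\beta$ at that scale has $\|\beta-\beta^\circ\|\le\sigma\sqrt\gamma$, and $|N_a(\sigma)-N(\sigma)|\le1/2$. The same holds for $b$.*

*Proof.* Rescale so that $\sigma=1$. Let $r$ be the residual of $\beta^\circ$ and let $\phi=\psi(\beta^\circ,1)$, so that $U^T\phi=0$. The set $T=\{i\in[n]:|r_i|>\sqrt{w_i}/2\}$ has $w(T)\le4\|\phi\|^2\le64$. Assume the conclusions of Lemma 6 for $T$ and $\phi$.

For every row $i$ and real $x$, the product $x([r_i]_i-[r_i-x]_i)$ is nonnegative. For $i\notin T$ it is at least $\min\{x^2,w_i/4\}$, because clipping is the identity within distance $\sqrt{w_i}/2$ of $r_i$. For a unit vector $\Delta$, define the nonincreasing function
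$$\ell(s)=\sum_ia_i\,[r_i-s\langle u_i,\Delta\rangle]_i\,\langle u_i,\Delta\rangle .$$
Lemma 6(c) gives $\ell(0)\le\sqrt\gamma/4$. For $0<s\le1$, Lemma 6(b) gives
$$s\big(\ell(0)-\ell(s)\big)\ge\sum_{i\notin T}a_i\min\{s^2\langle u_i,\Delta\rangle^2,w_i/4\}\ge s^2/2 .$$
Thus $\ell(\sqrt\gamma)<0$. An $a$-fit $\beta=\beta^\circ+s\Delta$ must have $\ell(s)=0$, so $s<\sqrt\gamma$.

Clipping is $1$-Lipschitz, so Lemma 6(a) gives $\|\psi(\beta,1)-\phi\|_a\le\sqrt{2\gamma}\le1/4$. Together with Lemma 6(c), this proves the bound on $N_a$. ∎

**The choice of scale.** With probability at least $0.98$, both of the following hold.

* $N_a(\sigma)\le3/2$ for all $\sigma$ with $N(\sigma)\le1$. By Claim 1, each of these events has probability at least $0.99$. They are nested because $N_a$ is monotone, so their intersection has probability at least $0.99$ too.
* If $N$ takes the value $4$, then $N_a(\sigma_-)\ge7/2$ at one fixed $\sigma_-$ with $N(\sigma_-)=4$.

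Condition on such an $a$. The weights $b$ are independent of it.

**Case 1: the algorithm chooses $\sigma>0$.** Since $N_a(\sigma)=2$, the first property gives $N(\sigma)>1$. If $\sigma_-$ exists, then $\sigma>\sigma_-$, so $N(\sigma)\le4$. If it does not exist, then $N<4$ everywhere by continuity.

Apply Claim 1 to $b$. With probability at least $0.99$, $\psi(\beta,\sigma)$ is within $\sqrt\gamma$ of a vector $\phi$ with $U^T\phi=0$ and $1\le\|\phi\|\le4$. So $(\beta,\sigma)$ is a strong certificate.

**Case 2: the algorithm chooses $\sigma=0$.** Then $N_a<2$ everywhere. Hence $\sigma_-$ does not exist, and $N<4$ everywhere.

At each scale $s>0$, the rows clipped by a $\mathbf 1$-fit have weight at most $16$. The residual on the other rows has norm at most $4s$. Some set of clipped rows occurs for arbitrarily small $s$. Since subspaces are closed, some $\beta^\circ$ fits all rows outside that set exactly. Let $T\subseteq[n]$ be the support of its residual and let $\phi=\psi(\beta^\circ,0)$. Then $\|\phi\|^2=w(T)\le16$, so $(\beta^\circ,0)$ is a strong certificate.

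Apply Lemma 6 to $b$, $T$ and $\phi$. Let $\Delta$ be a unit vector with $U_2\Delta=0$, and let $s>0$. Moving from $\beta^\circ$ to $\beta^\circ+s\Delta$ increases the objective of step 4 by at least $s$ times
$$\sum_{i\in[n]\setminus T}b_i\sqrt{w_i}\,|\langle u_i,\Delta\rangle|-\sum_{i\in T}b_i\phi_i\langle u_i,\Delta\rangle\ \ge\ \frac12-\Big(4\sqrt{33\gamma}+\frac{\sqrt\gamma}4\Big)>0 .$$
For the first sum we used $\sqrt{w_i}|x|\ge\min\{x^2,w_i/4\}$ and Lemma 6(b). For the second we used Lemma 1 and Lemma 6(c). So, with probability at least $0.99$, $\beta^\circ$ is the unique minimizer in step 4. ∎

### Proof of the guard lower bound (Theorem 2)

Fix any $Y$. Take a safe algorithm that, for unbiased $L$, makes at most $m$ queries with probability at least $0.9$. Let $v_i$ be twice the probability that $i$ is among its first $m$ queries. Then $\|v\|_1\le2m$. We show that $v$ is a $4\epsilon$-guard.

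Let $h=\|H_T\|>4\epsilon$, attained by the unit vector $\Delta$. The sum $\sum_{i\in T\setminus L}\langle u_i,\Delta\rangle^2$ has mean at least $h/2$ and variance at most $h\max_i\tau_i/4$. By Chebyshev's inequality and (3), $\|H_{T\setminus L}\|\ge h/4>\epsilon$ with probability at least $0.9$.

Fix such an $L$, and a unit vector $z$ supported on $T\setminus L$ with $\|U^Tz\|^2>\epsilon$. Consider coins for which the algorithm never queries $T$ on input $Y$. With these coins, it returns the same $\widehat\beta$ on $Y+sz$ for every $s$. As $s\to\infty$, its excess loss is $s^2\|U^Tz\|^2+O(s)$, while the optimal loss is at most $s^2+O(s)$. So it fails for all large $s$. By safety and Fatou's lemma, such coins have probability at most $0.1$.

Therefore $T$ is queried with probability at least $0.81$, and it is queried within the first $m$ queries with probability at least $0.71$. Hence $v(T)\ge1$. ∎

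### Proof of the Frobenius lower bound (Theorem 3)

We use a Gaussian mixture, as is customary in testing lower bounds [25, 2], together with a martingale estimate for adaptive queries. In this proof $G=G^{(C\epsilon)}$ and $F=\|G\|_F$. We may assume $F>0$, so that $F>C\epsilon$. Set
$$\Sigma=\frac{C\epsilon}{F^2}\,G,\qquad\omega_i=q_i+\Sigma_{ii},\qquad\theta=\frac{C\epsilon\mu}F .$$
Every nonzero eigenvalue of $G$ exceeds $C\epsilon$, so $\mathsf{Tr}\,\Sigma\le1$. Also $|\Sigma_{ij}|\le\theta\sqrt{\omega_i\omega_j}$ for $i\ne j$. Suppose for contradiction that $m=\mathsf Q_\epsilon$ satisfies $m\theta\sqrt{\ln(2n)}\le1/100$. Then $m\theta\le0.02$.

**Two input distributions.** In both, $Y_2=0$ and $L$ is drawn with rates $\pi$. Let $W=[n]\setminus L$.

* Under $P_0$, the labels $Y_i\sim\mathcal N(0,\omega_i+\Sigma_{ii})$ are independent of each other and of $L$. The sample is unbiased.
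* Under $P_1$, the labels on $L$ are as in $P_0$. For $i\in W$, set $Y_i=(\Sigma^{1/2}\zeta)_i+\sqrt{\omega_i}\,\nu_i$, where $\zeta$ and $\nu$ are independent standard Gaussian vectors.

The coins, $L$ and $Y_L$ have the same joint law in both cases. Condition on them. We may assume that queries are distinct and lie in $W$. Truncate or pad the run to exactly $k=\min\{m,|W|\}$ queries $S=(i_1,\dots,i_k)$. This transcript determines whether the algorithm stops within $m$ queries and, if so, its output.

**The transcripts are close.** Let $z\in\mathbb R^k$ be the answers, each divided by the corresponding $\sqrt{\omega_i+\Sigma_{ii}}$. Under $P_0$, $z$ is standard Gaussian. Under $P_1$, the correlation matrix of $Y_W$ is $I+M$, where $M$ has zero diagonal and $|M_{ij}|\le\theta$. By the chain rule, the density of $z$ under $P_1$ is the $\mathcal N(0,I+M_S)$ density evaluated at $z$, with $S=S(z)$.

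We have $\|M_S\|\le1/2$, so $(I+M_S)^{-1}-I\preceq-M_S+2M_S^2$. Also $\ln\det(I+M_S)\le\mathsf{Tr}\,M_S=0$. The divergence between the transcript laws therefore satisfies
$$\mathrm{KL}(P_0\|P_1)\le\tfrac12\,\mathbb E_0\big[-z^TM_Sz+2\|M_Sz\|^2\big].$$
The first term has mean zero. Indeed, $z^TM_Sz=2\sum_lz_l\sum_{s<l}M_{i_li_s}z_s$, and $i_l$ is chosen before $z_l$ is seen.

For the second term, let $D_j=\sum_sM_{ji_s}z_s$ for $j\in W$. Its coefficients are predictable and bounded by $\theta$, so $D_j$ is sub-Gaussian with variance proxy $k\theta^2$. For $k\ge1$, this gives $\mathbb E_0\exp(D_j^2/(4k\theta^2))\le\sqrt2$. By Jensen's inequality, $\mathbb E_0\max_jD_j^2\le4k\theta^2\ln(2n)$. Since $\|M_Sz\|^2=\sum_{j\in S}D_j^2$,
$$\mathrm{KL}(P_0\|P_1)\le4m^2\theta^2\ln(2n)\le4\cdot10^{-4}.$$
This is trivial for $k=0$. By Pinsker's inequality, the total variation distance is below $0.02$.

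Now remove the conditioning. Under $P_1$, the algorithm stops within $m$ queries with probability at least $0.88$. By safety,
$$P_1\big(\text{it stops within $m$ queries and satisfies (1)}\big)\ge0.78. \tag{4}$$

**The signal cannot be learned in $m$ queries.** We have $\|Ge_i\|^2\le\|G\|\,G_{ii}\le F\epsilon$. The variable $\|G_W\|_F^2$ has mean at least $F^2/4$. Changing whether $i\in L$ changes it by at most $2\|Ge_i\|^2$. By the Efron–Stein inequality, its variance is at most
$$\sum_i\|Ge_i\|^4\le\epsilon F^3\le F^4/C .$$
Hence $\|G_W\|_F^2\ge F^2/8$ except with probability $64/C$. On this event, the set $W'=W\setminus S$ satisfies
$$\|G_{W'}\|_F^2\ge F^2/8-2m\epsilon F\ge F^2/16 .$$

Given everything observed under $P_1$, the vector $\zeta$ is Gaussian with covariance $(I+B^TB)^{-1}$, where $B$ has rows $\omega_i^{-1/2}e_i^T\Sigma^{1/2}$ for $i\in S$. The matrix $BB^T$ has diagonal entries at most $1$ and off-diagonal entries bounded by $\theta$. So $\|B\|^2\le2$, and the conditional covariance of $Y_{W'}$ dominates $\Sigma_{W'}/3$. Since $H\succeq G$, the optimum $\beta^*=U^TY$ is conditionally Gaussian with covariance of trace at least
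$$\tfrac13\mathsf{Tr}(H_{W'}\Sigma_{W'})\ge\frac{C\epsilon}{3F^2}\|G_{W'}\|_F^2\ge\frac{C\epsilon}{48}.$$

Let $s_j$ be the eigenvalues of this covariance. For any fixed $\widehat\beta$ and $x>0$, the conditional law satisfies
$$\Pr(\|\beta^*-\widehat\beta\|^2\le x)\le\sqrt e\ \mathbb E\,e^{-\|\beta^*-\widehat\beta\|^2/(2x)}\le\sqrt e\prod_j(1+s_j/x)^{-1/2}\le\sqrt{ex\Big/\sum\nolimits_js_j}.$$
Finally, $\mathbb E\|Y\|^2\le3$, so $\mathsf{OPT}\le30$ with probability at least $0.9$. Taking $x=30\epsilon$, the probability in (4) is at most
$$0.1+64/C+\sqrt{1440\,e/C}<0.74 .$$
This contradicts (4). ∎

### Proof of Corollary 2

**Part 1.** Summing (A) over $i$ shows that we may assume $n\ge2C_0d/\epsilon$. For a $k\times d$ standard Gaussian matrix, the largest singular value exceeds $\sqrt k+\sqrt d+s$ with probability at most $e^{-s^2/2}$. When $k\ge d$, the smallest falls below $\sqrt k-\sqrt d-s$ with at most the same probability [8]. A union bound shows that, with probability $1-O(1/n)$, $X^TX\succeq\frac n2I$ and every nonempty $T$ satisfies
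$$\|H_T\|=O\Big(\frac{d+|T|\ln(en/|T|)}n\Big).$$
For large $C_0$ and a small constant $c$, the right side is at most $\gamma$ whenever $|T|\le c\gamma n/\ln(1/\gamma)$. So the uniform vector of mass $\ln(1/\gamma)/(c\gamma)$ is a $\gamma$-guard. Since $H$ is a projection, $\mathsf F_\gamma=\mathsf F_{C\epsilon}=\sqrt d$, and Theorem 1 gives the upper bound.

The same display gives $H_{ii}=O(d/n)$. By rotation invariance, the off-diagonal part of row $i$ of $H$ has a uniformly random direction in $\mathbb R^{n-1}$. Its squared length is at most $H_{ii}$. By concentration on the sphere, with probability $1-O(1/n)$ all off-diagonal entries are $O(\sqrt{d\log n}/n)$. Thus $H$ is $O(\sqrt{\log n})$-incoherent, and Theorem 3 applies.

**Part 2.** Let $n=2^s$ be the smallest power of two exceeding both $4d^4$ and $2C_0d(\ln(2d)+1/\epsilon)$. Draw $\alpha_1,\dots,\alpha_d$ independently and uniformly from $\mathbb F_2^s$. Put $\Phi_{x,j}=n^{-1/2}(-1)^{\langle\alpha_j,x\rangle}$ for $x\in\mathbb F_2^s$, and let $F^2=\sum_{h_j>C\epsilon}h_j^2$. Each of the following holds with probability at least $3/4$.

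* No nonempty set of at most four of the $\alpha_j$ sums to zero. This is a union bound over at most $d^4$ sets.
* For all $x\ne0$, $\big|\sum_{h_j>C\epsilon}h_j(-1)^{\langle\alpha_j,x\rangle}\big|\le F\sqrt{2\ln(8n)}$. This follows from Hoeffding's inequality and a union bound.

Fix a choice satisfying both. Set $X_1=\Phi\,\mathsf{diag}(\sqrt{h_j})$, $X_2=\mathsf{diag}(\sqrt{1-h_j})$ and $\pi_i=1/2$.

By the first property, the columns of $\sqrt n\,\Phi$ are four-wise independent signs as functions of a uniform $x$. Hence $H=\Phi\,\mathsf{diag}(h_j)\Phi^T$, and $\tau_i\le d/n$ gives (A). The moment condition of Section 3 holds with $\kappa=3$, so $\mathsf V_\gamma\le3/\gamma^2$. By the second property, $G^{(C\epsilon)}$ is $\sqrt{2\ln(8n)}$-incoherent, and Theorem 3 applies. If all $h_j<1$, rescaling the columns turns $X_2$ into $\sqrt\lambda I$. ∎

## Appendix - B

**Lemma 5.** *For every weight vector $a$ and $\sigma>0$, an $a$-fit exists. The $a$-fits are the solutions of $\sum_ia_i\psi(\beta,\sigma)_iu_i=0$. The function $N_a$ is well defined, continuous and nonincreasing, and it tends to $0$ as $\sigma\to\infty$.*

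*Proof.* Discard rows with $a_i=0$. The loss depends only on the residuals of rows with $w_i>0$ and is coercive in them, so a minimizer exists. The loss is convex and differentiable, which gives the stated equation.

Let $\mathcal K=\{\phi:|\phi_i|\le\sqrt{w_i},\ \sum_ia_i\phi_iu_i=0\}$. This is a closed convex set containing $0$. If an $a$-fit has residual $r$ and clipped residual $\psi$, then $\psi\in\mathcal K$. For every $\phi\in\mathcal K$,
$$\langle Y/\sigma-\psi,\ \phi-\psi\rangle_a=\langle r/\sigma-\psi,\ \phi-\psi\rangle_a\le0 .$$
So $\psi$ is the projection of $Y/\sigma$ onto $\mathcal K$ in the norm $\|\cdot\|_a$. It is unique, continuous in $\sigma$, and of norm at most $\|Y\|_a/\sigma$.

Equivalently, $\psi$ minimizes $\frac\sigma2\|\phi\|_a^2-\langle Y,\phi\rangle_a$ over $\mathcal K$. Adding the optimality inequalities at two scales gives $(\sigma-\sigma')(N_a(\sigma)^2-N_a(\sigma')^2)\le0$. ∎

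**Lemma 6.** *Let $L$ be unbiased. Fix $T\subseteq[n]$ with $w(T)\le64$, and fix $\phi$ with $\phi_i^2\le w_i$ and $\|\phi\|\le4$. With probability at least $0.99$, the following hold for all unit vectors $\Delta$.*

*(a) $\|U\Delta\|_a^2\le2$.*

*(b) $\sum_{i\notin T}a_i\min\{\langle u_i,\Delta\rangle^2,w_i/4\}\ge1/2$, where the sum includes the rows of $X_2$.*

*(c) $\|\sum_i(a_i-1)\phi_iu_i\|\le\sqrt\gamma/4$ and $\big|\|\phi\|_a-\|\phi\|\big|\le1/4$.*

*The same holds for $b$.*

*Proof.* We combine Rudelson's argument [21] with a truncation as in the small-ball method [18]. Let $\chi_i$ be independent uniform signs. Besides symmetrization, we use two standard inequalities.

* For symmetric $d\times d$ matrices, $\mathbb E\|\sum_i\chi_iB_i\|\le\sqrt{2\ln(2d)}\,\|\sum_iB_i^2\|^{1/2}$ [24].
* For $1$-Lipschitz functions $\varphi_i$ and a bounded set $\mathcal Z\subset\mathbb R^n$, $\mathbb E\sup_{z\in\mathcal Z}\sum_i\chi_i\varphi_i(z_i)\le\mathbb E\sup_{z\in\mathcal Z}\sum_i\chi_iz_i$ [17].

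Let $B_i=a_iu_iu_i^T$ for $i\in[n]$, and let $\mathcal R=\mathbb E\|\sum_i\chi_iB_i\|$. Symmetrization gives $\mathbb E\|\sum_i(B_i-\mathbb EB_i)\|\le2\mathcal R$. By (3), $B_i^2\preceq\frac\eta{\ln(2d)}B_i$. The first inequality and Jensen's inequality give
$$\mathcal R\le\sqrt{2\eta(1+2\mathcal R)},$$
so $\mathcal R\le2\sqrt\eta$ for $\eta\le1/16$. By Markov's inequality, (a) fails with probability at most $4\sqrt\eta$.

Let $J(\Delta)$ be the sum in (b), and let $T_\Delta=\{i\in[n]:\langle u_i,\Delta\rangle^2>w_i/4\}$. Then $w(T_\Delta)\le4$, so Lemma 1 gives
$$\mathbb EJ(\Delta)\ge1-\|H_{T\cup T_\Delta}\|\ge1-137\gamma\ge3/4 .$$
Symmetrize, condition on $a$, and apply the second inequality with $z_i=a_i\langle u_i,\Delta\rangle^2$ and $\varphi_i(z)=\mathbf 1_{i\notin T}\min\{z,a_iw_i/4\}$. This yields
$$\mathbb E\sup_{\|\Delta\|\le1}\big(\mathbb EJ(\Delta)-J(\Delta)\big)\le2\mathcal R .$$
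The supremum is nonnegative because it includes $\Delta=0$. So (b) fails with probability at most $16\sqrt\eta$.

Finally, (3) gives
$$\mathbb E\Big\|\sum_i(a_i-1)\phi_iu_i\Big\|^2\le\sum_{i\in[n]}\frac{\phi_i^2\tau_i}{\pi_i'}\le16\eta\gamma,\qquad\mathrm{Var}\big(\|\phi\|_a^2\big)\le\sum_{i\in[n]}\frac{\phi_i^2w_i}{\pi'_i}\le16\eta .$$
If $\|\phi\|_a^2$ is within $1/16$ of its mean $\|\phi\|^2$, then the two norms differ by at most $1/4$. So (c) fails with probability at most $256\eta+4096\eta$. For large $C_0$, the failure probabilities sum to less than $0.01$. ∎
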